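# Branch and Birthday: Worst-Case False Positive Rates for Partition-Based Change Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

When nothing has changed, how often does a forest of partition trees separate the $w$ points before a time tick from the $w$ points after it? At what depth does separation stop being evidence of a change? Hooi and Faloutsos bound the probability that their $N$ trees have mean separation depth at most $\ell$ by $N2^{2^{\ell-1}-w}$, which is vacuous from depth $\log_2 w+1$ onward. We replace this bound in two settings: the window lies in an exchangeable stretch of $n$ points, or it is i.i.d. and independent of the trees (the online case, $n=\infty$). The new guarantee is (a) *free of $N$*; (b) *deeper:* for $2^{3-w}\le\varepsilon\le 1/2$ and a large enough depth limit, the largest fixed threshold of level $\varepsilon$ is $\log_2\min\{n,\,w^2/\ln(1/\varepsilon)\}+O(1)$; (c) *exact for a single tree:* we determine the worst-case rate whenever $2^\ell\ge 3w$, and online, for large $w$, whenever $2^\ell\ge 10w/\ln w$. In these ranges equal cells are the worst case, and the order $w/\ln w$ cannot be lowered.

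## 1 Introduction

How high must a change score be before we can trust it? The detector BnB of Hooi and Faloutsos [1], and its online version BnBO, score a time tick by the depth that random trees need to separate its left and right windows. Write $s_k$ for this depth in tree $k$, and $\bar s$ for the mean over $N$ trees. Theorems 6.2 and 6.3 of [1], expressed in terms of depth, say that without a change

$$P(s_k\le\lambda)\le 2^{2^{\lambda-1}-w},\qquad P(\bar s\le\lambda)\le N\,2^{2^{\lambda-1}-w}.\tag{1.1}$$

These bounds give nothing once a tree has as many cells as the window has points. The second also deteriorates as trees are added.

**Informal Problem 1 (Calibration).**
- **Given** a window size and a tolerated false positive rate;
- **Find** the most sensitive fixed threshold that is safe for all change-free data.

Our contributions, under the null hypotheses of Section 3, are:

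1. **Forests:** We reduce the false positive rate to an occupancy problem, with no loss for one tree and no factor $N$ for a forest (Theorem 5.1).
2. **Depth:** Where the single-tree bound in (1.1) is informative, we square it, up to a factor $\sqrt w$ (Theorem 6.1). For $2^{3-w}\le\varepsilon\le1/2$ we locate the optimal threshold within four levels (Theorem 6.5). For fixed $\varepsilon$ and $n\ge w^2$ it is $2\log_2w+O(1)$, twice what (1.1) can certify.
3. **Exactness:** Equal cells are exactly the worst case among partitions into $m\ge3w$ cells (Theorem 6.2). Online and for large $w$, this persists down to $m=10w/\ln w$, which is the optimal order (Theorems 6.3 and 6.4).

## 2 Related Work

**Distribution-Free Change Detection.** QuantTree [2] and ART [3] control false alarms for other statistics, and Londschien et al. [4] detect changes with random forest classifiers. We know of no earlier improvement of (1.1). Our starting point, conditioning on the unordered data, is that of [1].

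**Two-Type Birthday Problems.** Wendl [5] computed the probability that two uniform samples are disjoint. Nakata [6] proved limit theorems for collisions under unequal probabilities. We need the maximum over all distributions.

**When Equal Cells Are Extremal.** A separated window is a proper coloring of $K_{w,w}$ by $m$ cells. Fadnavis's theorem [7] shows that uniform colors are extremal for $m>4\cdot10^4w^4$. Results on Turán-good graphs give the same conclusion for a population of $n$ points. It holds for $m\ge300(2w)^9$ and all $n$ by Morrison et al. [8]. For large $n$, it holds for $m\ge168w^2$ by Wang, Kang and Zhao [9], and for $m\ge Cw$, with $C$ an absolute constant, by Zhao, Kang and Wang [10]. These papers treat general graphs. For our problem, Theorem 6.2 gives the constant 3 for every $n$, and Theorem 6.3 passes below the linear range.

**Tools.** We use Erdős's antichain argument [11], negative association [12], and the representation of occupancy counts by conditioned independent variables [13]. The convexity step in Theorem 5.1 is familiar from averaging dependent p-values [14, 15].

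## 3 Problem Definition

### 3.1 Problem Setting

Fix $w\ge2$ and a tick $t$. The left and right windows are $L=(X_{t-w},\dots,X_{t-1})$ and $R=(X_t,\dots,X_{t+w-1})$. A partition *separates* them if no cell meets both.

The trees of [1] split a node along a random coordinate. The split point is the mean of two independent uniform points in the range of the node's training data. Splitting stops at single points or at depth $d_{lim}$. BnB trains on the whole dataset, and BnBO on an initialization set.

The nodes at depth $j$, together with shallower leaves, form a partition into at most $2^j$ cells. The *separation depth* $s_k\ge1$ is the first $j$ at which this partition of tree $k$ separates $L$ and $R$, or $d_{lim}+1$ if there is none. The change score is $c_t=d_{lim}+1-\bar s$.

**Definition 1 (Null Hypotheses).**
- $H_n$, for $2w\le n<\infty$: the window lies in a stretch of $n$ observations that are exchangeable given the forest.
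- $H_\infty$: the window is i.i.d. given the forest.

Tree building ignores the order of the data. Hence BnB satisfies $H_n$ when the stretch is i.i.d. and independent of any remaining data. The null hypothesis of [1] is the case $n=2w$, with this independence made explicit. BnBO satisfies $H_\infty$ when the window is i.i.d. and independent of the initialization set.

**Problem 1 (Worst-Case Rate).**
- **Given** $w$, $n$, $N$ and an integer depth $\ell$;
- **Output** the supremum of $P(\bar s\le\ell)$ under $H_n$.

### 3.2 The Occupancy Problem

Divide $n$ points into cells of sizes $\nu=(\nu_1,\dots,\nu_m)$, allowing empty cells. Let $F_n(\nu)$ be the probability that a uniformly random ordered pair of disjoint $w$-sets is separated. For a probability vector $p$, let $F_\infty(p)$ be the probability that two independent i.i.d. samples of size $w$ from $p$ share no cell.

Table 1: Notation.

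| Symbol | Meaning |
|---|---|
| $W_n(m)$ | Maximum of $F_n$ over partitions into $m$ cells |
| $U_n(m)$ | $F_n$ for cell sizes differing by at most 1 (uniform $p$ if $n=\infty$) |
| $\kappa_k$ | $\binom{k}{\lfloor k/2\rfloor}$ |
| $c,\ C$ | Positive absolute constants, which may vary between uses |

Conditioning on the number $k$ of cells met by $L$ gives a form of Wendl's formula, with Stirling numbers of the second kind:

$$U_\infty(m)=m^{-2w}\sum_{k=1}^{\min(w,m)} \left\{{w\atop k}\right\}\,\frac{m!}{(m-k)!}\,(m-k)^w.\tag{3.1}$$

We use two elementary facts. First, $W_n(m)$ is nonincreasing in $n\in[2w,\infty]$, because we can draw a smaller population first and then draw the window from it. Second, coupling sampling with and without replacement gives $|F_n(\nu)-F_\infty(\nu/n)|\le\binom{2w}2/n$. Thus $W_n\to W_\infty$ and $U_n\to U_\infty$, so bounds proved for all large $n$ extend to $n=\infty$.

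## 4 Illustrative Example

Take $w=4$ and one cut. Of the 70 ways to choose the left window from eight points, at most two are separated. The rate is therefore at most $1/35$, while (1.1) gives $1/8$.

Next take $m$ equally likely cells. There are $w^2$ left-right pairs, and each shares a cell with probability $1/m$. This suggests that separation remains rare until $m$ is near $w^2$.

The difficulty is that equal cells need not be the worst. For $w=3$ and $n=6$, cells of sizes $(2,2,2)$ never separate, but sizes $(3,2,1)$ do so with probability $1/10$.

## 5 Proposed Alarm Rule

Choose $\ell\le d_{lim}$ with $\sum_{j=1}^\ell W_n(2^j)\le\varepsilon$, and raise an alarm when $c_t\ge d_{lim}+1-\ell$. The trees and scores are unchanged. The next theorem justifies this rule, and Section 6 evaluates $W_n$.

**Theorem 5.1.** *Let $1\le\ell\le d_{lim}$ be an integer and let $\lambda<\ell+1$ be real. Under $H_n$, for every $N$,*

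$$P(s_k\le\ell)\le W_n(2^\ell),\qquad P(\bar s\le\lambda)\le\frac1{\ell+1-\lambda}\sum_{j=1}^{\ell}W_n(2^j).\tag{5.1}$$

*Conversely, for every $N$, the supremum of $P(\bar s\le\ell)$ under $H_n$ is at least $W_n(2^\ell)$. This holds in one dimension with the splitting rule of [1], using BnB if $n<\infty$, and BnBO with at least $2^\ell$ initialization points if $n=\infty$.*

*Proof.* Condition on the forest. If $n<\infty$, also condition on how many points of the stretch lie in each depth-$\ell$ cell of tree $k$. The conditional probability of separation is then a value of $F_n$ with at most $2^\ell$ cells. This proves the first bound. By convexity,

$$(\ell+1-\bar s)_+\le\frac1N\sum_{k}(\ell+1-s_k)_+=\frac1N\sum_{k}\sum_{j=1}^\ell\mathbf 1\{s_k\le j\},$$

and Markov's inequality gives the second.

For the converse, take a small $\delta>0$ and use the $2^\ell$ values $\sum_{j=1}^\ell\xi_j\delta^j$, $\xi\in\{0,1\}^\ell$. Suppose the training strings in a node first disagree at digit $j$. The gap between those with $\xi_j=0$ and those with $\xi_j=1$ covers at least a fraction $1-2\delta$ of the node's range. After rescaling the range to $[0,1]$, the split has density at most 2, so it misses the gap with probability at most $4\delta$.

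Hence, except with probability $4\delta N2^\ell$, every such split in the first $\ell$ levels lands in its gap. The strings in a node of depth $j\le\ell$ then agree in their first $j$ digits. So every tree places distinct training values in distinct cells at depth $\ell$.

For BnB, let the dataset be a uniformly random ordering of these values, with multiplicities maximizing $F_n$. For BnBO, initialize on all the values and draw the window from a maximizer of $F_\infty$. Now let $\delta\to0$. ∎

With i.i.d. uniform strings, the same construction gives the lower bound $U_\infty(2^\ell)$ for both algorithms.

## 6 Theoretical Analysis

### 6.1 Explicit Bounds

**Theorem 6.1.** *Let $m\ge2$ and $2w\le n\le\infty$. Then*

$$\Big(1-\frac1m\Big)^{w^2}\le U_\infty(m)\le W_n(m)\le\exp\Big(-\frac{w^2}{m+w}+\frac{w^2}n\Big).\tag{6.1}$$

*If $m\le2w$, then also*

$$W_n(m)\le\kappa_m/\kappa_{2w}.\tag{6.2}$$

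*For $n=2w$ and even $m$, (6.2) is tight within a factor 2.*

*Proof.* For uniform $p$, let $f$ be the fraction of cells missed by $L$. Then $U_\infty(m)=Ef^w\ge(Ef)^w=(1-1/m)^{w^2}$. Also $U_\infty\le W_\infty\le W_n$.

For the upper bound in (6.1), let $n<\infty$ and let $M$ be the total size of the cells met by $L$. Given $L$, the set $R$ must avoid $M-w$ of the other $n-w$ points. This has probability at most $e^{-w(M-w)/n}$. With $u_i=w\nu_i/n$, we get

$$F_n(\nu)\le e^{w^2/n}\,E\prod_i e^{-u_i\mathbf 1\{L\text{ meets cell }i\}}.$$

Multivariate hypergeometric counts are negatively associated [12]. In particular, for nonnegative nonincreasing functions of the individual counts, the mean of the product is at most the product of the means. Since $L$ meets cell $i$ with probability at least $1-e^{-u_i}$, the $i$th mean is at most

$$1-(1-e^{-u_i})^2=e^{-u_i}(2-e^{-u_i})\le e^{-u_i^2/(1+u_i)}.$$

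The last step uses $\ln(2-e^{-u})\le u/(1+u)$: both sides vanish at 0, and their derivatives satisfy $1/(2e^u-1)\le1/(1+u)^2$. Finally, $u^2/(1+u)$ is convex and $\sum u_i=w$, so $\sum u_i^2/(1+u_i)\ge w^2/(m+w)$.

For (6.2) it suffices to take $n=2w$. A separated $L$ is then a union of nonempty cells of total size $w$. These collections of cells form an antichain, so Sperner's theorem allows at most $\kappa_m$ of them, as in [11].

For tightness, use $m-2$ singletons and two cells of size $w-m/2+1$. At least $2\kappa_{m-2}\ge\kappa_m/2$ choices of $L$ are separated. ∎

For $k\ge2$ we have $\kappa_{2k}/\kappa_{2k-2}=4-2/k\ge3$, and $\sqrt k\,\kappa_{2k}4^{-k}$ is increasing. So for $2\le m=2^\ell<2w$, the bound (6.2) is at most

$$\min\big\{3^{m/2-w},\ \sqrt{2w/m}\;4^{m/2-w}\big\}.$$

This improves the single-tree bound $2^{m/2-w}$ of (1.1) at every depth where that bound is informative.

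### 6.2 The Exact Worst Case

**Theorem 6.2.** *Let $2w\le n\le\infty$.*

*(a) If $m\ge3w$, or if $m>2w$ and $n\ge mw$, then $W_n(m)=U_n(m)$.*

*(b) For every even $m$, $W_n(m)\le(2w+1)^3\,U_n(m)$.*

*Proof.* We may assume $n<\infty$.

(a) If $n\le m$, both sides equal 1. Otherwise some maximizer has no empty cell, since splitting a cell preserves separation. Among such maximizers choose one with least $\sum\nu_i^2$, and suppose it is unbalanced. Let $B$ be a smallest cell, of size $b\ge1$. Write a largest cell as $A\cup\{v\}$ with $v\notin A$, so that $|A|>b$. We show that moving $v$ to $B$ does not decrease the number of separated pairs, which contradicts our choice.

Pairs not using $v$ are unaffected. By left-right symmetry, the gain is

$$2\big(\#\{R\text{ meets }A\}-\#\{R\text{ meets }B\}\big),$$

where we count separated pairs $(L,R)$ of sizes $(w-1,w)$ in the population without $v$. Split $A=A_0\cup A_1$ with $|A_0|=b$. The pairs that avoid $A_1$ cancel when $A_0$ and $B$ are swapped; this device appears in [8, Lemma 2.3]. The gain is therefore $2(G-D)$, where

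$$G=\#\{R\text{ meets }A_1,\ R\text{ misses }B\},\qquad D=\#\{L\text{ meets }A_1,\ R\text{ meets }B\}.$$

Let $\mathcal C$ be the set of separated pairs $(L,R')$ of sizes $(w-1,w-1)$, again without $v$, in which $L$ meets $A_1$ and misses $B$. Each pair counted by $D$ arises from $\mathcal C$ by adding a point of $B$ to $R'$. Thus $D\le b|\mathcal C|$.

For $(L,R')\in\mathcal C$, the set $R'$ misses at least $m-w$ cells other than $B$, and $A$ is one of them. The number of points $z\notin L$ in these cells is at least

$$|A|+(m-w-1)b-(w-1)\ge wb.$$

This inequality is immediate if $m\ge3w$. In the other case it follows from $m-w-1\ge w$ and $|A|\ge w-1$. Each such $z$ gives a pair $(R',L\cup\{z\})$ counted by $G$, and each pair arises at most $w$ times. Hence $G\ge b|\mathcal C|\ge D$.

(b) Let $Z_\nu(k,l)$ count the separated pairs of sizes $(k,l)$, and put $T_\nu(r)=\sum_{k+l=r}Z_\nu(k,l)$. Then

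$$\sum_rT_\nu(r)x^r=\prod_i\big(2(1+x)^{\nu_i}-1\big).$$

Two factors multiply to $4(1+x)^{a+b}-2(1+x)^a-2(1+x)^b+1$, and $\binom ar$ is convex in the integer $a\ge0$. So the balanced vector $\beta$ maximizes every $T_\nu(r)$.

If $n$ is even, $\beta$ consists of two copies of a vector $\gamma$. Each factor above has log-concave coefficients without internal zeros, and products preserve this property [16]. Log-concavity of $T_\gamma$ and the Cauchy–Schwarz inequality give

$$Z_\nu(w,w)\le T_\beta(2w)\le(2w+1)T_\gamma(w)^2\le(2w+1)(w+1)\sum_kZ_\gamma(k,w-k)^2.$$

Since $Z_\gamma(k,w-k)=Z_\gamma(w-k,k)$, the last sum is at most $Z_\beta(w,w)$. Thus $W_n\le(2w+1)^2U_n$.

If $n$ is odd, use $W_n\le W_{n-1}$ and $U_n\ge(1-2w/n)U_{n-1}\ge U_{n-1}/(2w+1)$. The latter follows by requiring the window to avoid one fixed point of a largest cell. ∎

The counting in part (a) needs more cells than window points. In the online case, a Fourier argument reaches crowded cells as well.

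**Theorem 6.3.** *There is an absolute constant $w_0$ such that $W_\infty(m)=U_\infty(m)$ whenever $w\ge w_0$ and $m\ge10w/\ln w$.*

*Proof.* By Theorem 6.2 we may assume $m\le3w$. For $y\in\mathbb Z^2$ write $|y|=|y_1|+|y_2|$. For $z\ge0$, put $\omega_z(y)=z^{|y|}/|y|!$ if $y$ lies on one of the two nonnegative half-axes, and $\omega_z(y)=0$ otherwise. The total weight is $e^{\psi(z)}$, where $\psi(z)=\ln(2e^z-1)$. Let $Y_z$ have law $e^{-\psi(z)}\omega_z$. Direct calculation gives

$$E|Y_z|=z\psi'(z),\qquad1<\psi'(z)\le2,\qquad\psi''(z)\le-\tfrac12e^{-z}.$$

Choose $u$ with $u\psi'(u)=2w/m$. Then $\frac13\le u\le\frac15\ln w$.

Given $p$, put $z_i=mup_i$ and $Q(p)=P\big(\sum_iY_{z_i}=(w,w)\big)$, with independent summands. Expanding the two multinomial laws gives

$$F_\infty(p)=(w!)^2(mu)^{-2w}\,e^{\sum_i\psi(z_i)}\,Q(p).\tag{6.3}$$

*Step 1: smoothness.* The characteristic function of $Y_z$ is

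$$\phi_z(\theta)=\frac{e^{ze^{i\theta_1}}+e^{ze^{i\theta_2}}-1}{2e^z-1}.$$

Since $|e^{ze^{i\theta_2}}-1|\le e^z-1$, we have $|\phi_z(\theta)|\le1-\frac12\big(1-e^{-z(1-\cos\theta_1)}\big)$. The same holds with $\theta_2$ in place of $\theta_1$. Hence

$$|\phi_z(\theta)|\le e^{-c\|\theta\|^2}\qquad\text{for }z\ge\tfrac16,\ \theta\in[-\pi,\pi]^2.\tag{6.4}$$

Let $S$ be a sum of independent vectors $Y_z$, at least $m/3$ of which have $z\ge\frac16$. Fourier inversion yields

$$|P(S=y)-P(S=y')|\le|y-y'|\int_{\mathbb R^2}\|\theta\|e^{-cm\|\theta\|^2}d\theta\le Cm^{-3/2}|y-y'|.\tag{6.5}$$

*Step 2: the uniform vector $p^0$.* Here every $z_i$ equals $u$, and the sum has mean exactly $(w,w)$. Let $\Sigma$ be the covariance of $Y_u$. Letting $\theta\to0$ in (6.4) gives $\Sigma\succeq cI$. The law of $|Y_u|$ is pointwise at most twice the Poisson$(u)$ law, so $\Sigma\preceq C(\ln w)^2I$ and $E|Y_u|^3\le C(\ln w)^3$.

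For $\|\theta\|\le m^{-2/5}$, Taylor expansion shows that the centered sum has characteristic function

$$e^{-m\theta^\top\Sigma\theta/2}\big(1+O(m^{-1/5}(\ln w)^3)\big).$$

By (6.4), the rest of the inversion integral is $O(e^{-cm^{1/5}})$, as is the corresponding Gaussian tail. Thus, uniformly over the allowed $m$,

$$Q(p^0)=\frac{1+o(1)}{2\pi m\sqrt{\det\Sigma}}\ge\frac c{m(\ln w)^2}.$$

*Step 3: locating a maximizer.* Let $p$ maximize $F_\infty$, and write $Q=Q(p)$. Put $\Delta(z)=\psi(u)+\psi'(u)(z-u)-\psi(z)\ge0$. Since $\sum z_i=mu$, equation (6.3) gives $1\ge Q\ge Q(p^0)e^{\sum\Delta(z_i)}$. Therefore

$$Q\ge\frac c{m(\ln w)^2},\qquad\sum_i\Delta(z_i)\le C\ln w.\tag{6.6}$$

The function $\Delta$ is convex, with $\Delta(u)=\Delta'(u)=0$ and $\Delta''\ge ce^{-u}$ within distance $\frac16$ of $u$. Hence $\Delta(z)\ge cw^{-1/5}|z-u|$ whenever $|z-u|\ge\frac16$. For $K=Cw^{1/5}\ln w$ with $C$ large enough, it follows that every $z_i$ is at most $K$, and that at most $K$ of them are below $\frac16$.

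*Step 4: balancing.* Suppose $p\ne p^0$. Relabel so that $a=z_1>u>z_2=b$. Define

$$q(y)=P\Big(\sum_{i\ge3}Y_{z_i}=(w,w)-y\Big).$$

For large $w$ we have $m-2-K\ge m/3$, so (6.5) applies to this sum. Since $Q=Eq(Y_a+Y_b)$ and $E|Y_a+Y_b|\le4K$,

$$|q(y)-Q|\le Cm^{-3/2}(|y|+K).\tag{6.7}$$

Now replace $(a,b)$ by nonnegative $(\alpha,\beta)$ with $\alpha+\beta=a+b$, keeping $q$ and the number $Q$ fixed. By (6.3), $F_\infty$ is a fixed positive multiple of

$$Q\,(2e^\alpha-1)(2e^\beta-1)+\mathcal E(\alpha,\beta),\qquad\mathcal E(\alpha,\beta)=\sum_{y,y'}\omega_\alpha(y)\,\omega_\beta(y')\,\big(q(y+y')-Q\big).$$

Apply $\partial_\beta-\partial_\alpha$ at $(a,b)$. The first term contributes

$$2Q(e^a-e^b)\ge Qe^a\min(1,a-b).\tag{6.8}$$

For $j\le2$, the numbers $\partial_z^j\omega_z(y)$ are nonnegative and satisfy

$$\sum_y\partial_z^j\omega_z(y)\le2e^z,\qquad\sum_y|y|\,\partial_z^j\omega_z(y)=2(z+j)e^z.$$

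By (6.7), all first and second partial derivatives of $\mathcal E$ on the segment are therefore at most $CKm^{-3/2}e^{a+b}$ in absolute value. As $\mathcal E$ is symmetric, $(\partial_\beta-\partial_\alpha)\mathcal E$ vanishes at the midpoint. Consequently

$$|(\partial_\beta-\partial_\alpha)\mathcal E(a,b)|\le CKm^{-3/2}e^{a+b}\min(1,a-b).\tag{6.9}$$

By (6.6) and $e^b\le w^{1/5}$, the ratio of the right side of (6.9) to that of (6.8) is at most

$$Cw^{2/5}m^{-1/2}(\ln w)^3\le Cw^{-1/10}(\ln w)^{7/2}.$$

This is below 1 for large $w$. Moving a little mass from cell 1 to cell 2 then increases $F_\infty$, a contradiction. ∎

For $m<10w/\ln w$, (6.2) gives $W_\infty(m)\le4^{-w(1-o(1))}$. So for large $w$, formula (3.1) is the exact online single-tree rate at every depth where that rate exceeds, say, $3^{-w}$. The remaining depths do behave differently.

**Theorem 6.4.** *There are absolute constants $m_0,c_0>0$ such that $W_\infty(m)>U_\infty(m)$ for all large $w$ and all even $m$ with $m_0\le m\le c_0w/\ln w$.*

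*Proof.* Let $V=\sum_i\sigma_ip_i$, with independent uniform signs $\sigma_i$, and put $J(p)=E(1-V^2)^w$. For a set $I$ of cells, consider the event that $L$ falls inside $I$ and $R$ falls outside it. The probabilities of these events sum to $2^m4^{-w}J(p)$.

Every separated outcome lies in one of these events, and in exactly one if no cell is empty. Given any of the events, cell $i$ is empty with probability at most $e^{-wp_i}$. Hence

$$\Big(1-\sum_ie^{-wp_i}\Big)J(p)\le2^{-m}4^wF_\infty(p)\le J(p).\tag{6.10}$$

For the uniform vector $p^0$, the variable $V$ lies on a lattice of spacing $2/m$ and has atoms of mass at most $m^{-1/2}$. Comparing $\sum e^{-wv^2}$ with an integral gives $J(p^0)\le m^{-1/2}+\sqrt{m/w}$.

Take $c_0\le1/4$. Let $p$ have $m-2$ cells of mass $\rho=2\ln w/w$, and two equal cells sharing the rest. Then $\sum e^{-wp_i}\le m/w^2\le1/2$.

With probability $1/2$ the two large cells have opposite signs, and then $V=\rho S$, where $S$ is a sum of $m-2$ signs. As $m$ is even, Chebyshev's inequality and unimodality give $P(|S|\le x)\ge c\min(1,x/\sqrt m)$ for all $x\ge0$. Taking $x=1/(\rho\sqrt w)$ and using $(1-1/w)^w\ge1/4$, we obtain $J(p)\ge c\min\big(1,\sqrt{w/m}/\ln w\big)$. By (6.10),

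$$\frac{U_\infty(m)}{F_\infty(p)}\le C\Big(\frac1{\sqrt m}+\sqrt{\frac mw}+\frac{\ln w}{\sqrt w}+\frac{m\ln w}w\Big).$$

This is below 1 when $m_0$ and $w$ are large and $c_0$ is small. ∎

### 6.3 The Optimal Threshold

**Theorem 6.5.** *The following hold for every $N$.*

*(a) Let $2^{3-w}\le\varepsilon\le1/2$, put $\Lambda=\lfloor\log_2\min\{n,\ w^2/\ln(1/\varepsilon)\}\rfloor$, and suppose $d_{lim}\ge\Lambda+2$. The largest integer $\ell$ for which $P(\bar s\le\ell)\le\varepsilon$ throughout $H_n$ satisfies*

$$\Lambda-3\le\ell\le\Lambda+1.$$

*(b) Let $3w\le2^\ell\le w^2$, $\ell\le d_{lim}$ and $\mu=w^2/2^\ell$. Then*

$$U_\infty(2^\ell)\le\sup_{H_\infty}P(\bar s\le\ell)\le\big(1+9e^{-\mu/5}\big)\,U_\infty(2^\ell).$$

*Proof.* We have $\kappa_{2k}\ge2\kappa_k$, $\kappa_w\le2^w/\sqrt w$ and $\kappa_{2w}\ge4^w/(2\sqrt w)$. So (6.2) gives

$$\sum_{j\ge1:\ 2^j\le w}W_n(2^j)\le2\kappa_w/\kappa_{2w}\le4\cdot2^{-w}.\tag{6.11}$$

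(a) Put $h=\min\{n,w^2/\ln(1/\varepsilon)\}$ and $\ell=\Lambda-3$. If $\ell\le0$, no alarm occurs. Otherwise, for $j\le\ell$ with $2^j>w$,

$$\frac{w^2}{2^j+w}-\frac{w^2}n\ge(4\cdot2^{\ell-j}-1)\frac{w^2}h\ge3\cdot2^{\ell-j}\ln\frac1\varepsilon.$$

By (6.1), these terms contribute at most $\varepsilon^3/(1-\varepsilon^3)<\varepsilon/2$ to the sum in (5.1). By (6.11), the others contribute at most $\varepsilon/2$. So $\Lambda-3$ is a valid threshold.

Now put $m=2^{\Lambda+2}$, so that $m>2h\ge h+1$. If $h=n$, then $W_n(m)=1$. Otherwise (6.1) gives $U_\infty(m)\ge e^{-w^2/(m-1)}>\varepsilon$. By Theorem 5.1, the threshold $\Lambda+2$ is invalid, and so is every larger one.

(b) Theorems 5.1 and 6.2 leave only $\sum_{j<\ell}W_\infty(2^j)$ to bound. By (6.1), the term $j=\ell-1$ is at most $e^{-6\mu/5}$. The terms with $w<2^j\le2^{\ell-2}$ total at most $\sum_{i\ge1}e^{-2^i\mu}\le2e^{-2\mu}$. Since $w\ge3\mu$, (6.11) bounds the rest by $4e^{-2\mu}$.

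The sum is therefore at most $7e^{-6\mu/5}$. On the other hand, $U_\infty(2^\ell)\ge e^{-w^2/(2^\ell-1)}\ge e^{-\mu-1/6}$, and $7e^{1/6}<9$. ∎

## 7 Numerical Comparison

Table 2 uses the defaults of [1]: $w=15$, $N=50$, $d_{lim}=15$, and 250 initialization points. The upper bounds come from (5.1). We use (6.2) for $m\le16$, and Theorem 6.2(a) with (3.1) for $m=32$ and $m=64$. The lower bounds come from Theorem 5.1, with (6.1) in the last row.

Table 2: Worst-case $P(\bar s\le\ell)$ for BnBO. The first two rows also hold for BnB under $H_{2w}$.

| Depth $\ell$ | Bound (1.1) | Our upper bound | Our lower bound |
|---|---|---|---|
| 3 | 0.024 | $5.1\times10^{-7}$ | |
| 4 | 0.39 | $8.4\times10^{-5}$ | |
| 5 | vacuous | 0.0013 | 0.0012 |
| 6 | vacuous | 0.032 | 0.030 |
| 7 | vacuous | | 0.17 |

At level 5%, the largest valid integer threshold for BnBO is exactly 6, while (1.1) certifies only 3.

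## 8 Conclusion

Under $H_n$, the false positive rate of partition-based change detection is governed by an extremal birthday problem.

1. **Forests:** The guarantee does not depend on the number of trees.
2. **Depth:** In the range of Theorem 6.5, the optimal fixed threshold is $\log_2\min\{n,w^2/\ln(1/\varepsilon)\}+O(1)$.
3. **Exactness:** Equal cells give the exact single-tree rate for $2^\ell\ge3w$, and online, for large $w$, for $2^\ell\ge10w/\ln w$.

As in [1], the bounds concern one time tick. Optimality is among fixed thresholds, with the initialization set allowed to be as large as Theorem 5.1 requires. For offline BnB, the exact lower bound uses exchangeable data, although i.i.d. data suffice in Theorem 6.5(a) when $n\ge w^2/\ln(1/\varepsilon)$. At the shallow depths not covered by the exact results, Theorem 6.2(b) determines the single-tree rate only up to a polynomial factor. We have not made $w_0$ explicit.

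## References

[1] B. Hooi and C. Faloutsos. Branch and Border: Partition-based change detection in multivariate time series. *SDM*, 2019.

[2] G. Boracchi, D. Carrera, C. Cervellera, and D. Macciò. QuantTree: Histograms for change detection in multivariate data streams. *ICML*, 2018.

[3] X. Cui, H. Geng, G. Wang, Z. Wang, and C. Zou. ART: Distribution-free and model-agnostic changepoint detection with finite-sample guarantees. arXiv:2501.04475.

[4] M. Londschien, P. Bühlmann, and S. Kovács. Random forests for change point detection. arXiv:2205.04997.

[5] M. C. Wendl. Collision probability between sets of random variables. *Statist. Probab. Lett.*, 64, 2003.

[6] T. Nakata. The number of collisions for the occupancy problem with unequal probabilities. *Adv. Appl. Probab.*, 46, 2014.

[7] S. Fadnavis. A generalization of the birthday problem. arXiv:1105.0698.

[8] N. Morrison, JD Nir, S. Norin, P. Rzążewski, and A. Wesolek. Every graph is eventually Turán-good. arXiv:2208.08499.

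[9] Y. Wang, L. Kang, and X. Zhao. Turán-good monotonicity thresholds. arXiv:2608.17134.

[10] X. Zhao, L. Kang, and Y. Wang. A vertex-linear threshold for eventually Turán good and the cluster method. arXiv:2609.25038.

[11] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51, 1945.

[12] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11, 1983.

[13] V. F. Kolchin. *Random Graphs*. Cambridge University Press, 1999.

[14] L. Rüschendorf. Random variables with maximum sums. *Adv. Appl. Probab.*, 14, 1982.

[15] V. Vovk and R. Wang. Combining p-values via averaging. *Biometrika*, 107, 2020.

[16] S. G. Hoggar. Chromatic polynomials and logarithmic concavity. *J. Combin. Theory Ser. B*, 16, 1974.
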